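# Leave-One-Out Cross-Validation Switches Off Convex Penalties in Finite-Dimensional Quantile and Support Vector Regression

Claude

*Autonomous unpublished manuscript*

We study inference for regularized quantile regression and support vector regression when the penalty level is chosen by cross-validation. The dimension is fixed, the errors have a smooth density, and the regressors are bounded and satisfy a small-ball condition that allows an intercept but excludes dummy variables. We find a sharp threshold in the number $m$ of observations per fold. If $m=o(\log^2 n)$, as for leave-one-out cross-validation, then for every convex penalty the tuned estimator is within $o_p(n^{-1/2})$ of the unpenalized one. This conclusion fails for every other sequence of fold sizes. If $m/\log^2 n\to\infty$, the number of folds grows, and the penalty is polyhedral, we derive a limit law that is in general not normal, and we give a proximal bootstrap that estimates it consistently. In that regime there is also a convex penalty for which no bootstrap is consistent at every parameter value.

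Our starting point is Li (2021), whose proximal bootstrap estimates limit laws of the Knight and Fu (2000) type for nonsmooth losses and arbitrary convex penalties, with a deterministic penalty level. The closest work on data-driven levels concerns smooth losses. Choudhury and Das (2025) obtain a limit law and a bootstrap for the least squares lasso under $K$-fold cross-validation. Dæhlen, Hjort, and Hobæk Haff (2026) treat tuned Z-estimators. Stone (1977a) relates leave-one-out cross-validation to Akaike's criterion, and Adusumilli, Kasy, and Wilson (2026) relate leave-one-out tuning of regularized estimators to tuning by Stein's (1981) risk estimate. Our results show that such equivalences break down for piecewise linear losses, and they identify the fold size that restores them for polyhedral penalties.

Deleting one observation at a time is known to behave erratically for the median (Stone 1977b, Efron 1979), and deleting large groups repairs the jackknife (Shao and Wu 1989). The effect studied here arises from minimizing over the penalty level. The solution path passes through points where several residuals crowd around a kink of the loss. At such a point, deleting a small fold barely moves the fit, so cross-validation reports almost exactly the training loss. These points occur very near the unpenalized fit, and no appreciably regularized fit can beat them. The threshold is an instance of the phenomenon in Erdős and Rényi (1970): a fold has a score of order $\sqrt m$, while exceptionally dense clusters contain $o(\log n)$ residuals. To find clusters on a path that depends on the data, we use the invariance of regression quantiles to moving responses without changing residual signs (Koenker and Bassett 1978).

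Section I defines proximal paths. Section II states the results, and Section III concludes. The Appendix contains examples and proofs.

## I. Proximal Paths

For a convex function $\varphi:\mathbb R^d\to\mathbb R$ and a positive definite matrix $H$, write $\|u\|_H^2=u'Hu$ and

$$prox_{H,\varphi}(z)=\arg\min_u\left\{\varphi(u)+\tfrac12\|u-z\|_H^2\right\}.$$

This map is nonexpansive in $\|\cdot\|_H$. The *proximal path* from $z$ is the set $\{prox_{H,\lambda\varphi}(z):\lambda\ge0\}$.

Call $\varphi$ *polyhedral* if it is a maximum of finitely many affine functions. Its paths are finite unions of polyhedra, and hence closed. Let $T(u)$ be the orthogonal complement of $\partial\varphi(u)-\partial\varphi(u)$, and let the columns of $V$ be a basis of $T(u)$. For positive definite $\Omega$, define

$$\Pi(u)=V(V'HV)^{-1}V',\qquad df(u)=\operatorname{tr}\{\Omega\,\Pi(u)\},$$

with $\Pi(u)=0$ if $T(u)=\{0\}$. The function $df$ takes finitely many values. It is lower semicontinuous, because $\partial\varphi(\tilde u)\subset\partial\varphi(u)$ for $\tilde u$ near $u$.

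Let $\mathcal S(z;\varphi,H,\Omega)$ be a minimizer, over the proximal path from $z$, of

$$\tfrac12\|u-z\|_H^2+df(u).\tag{1}$$

Up to scale and a constant, (1) is Stein's risk estimate; compare Tibshirani and Taylor (2012).

## II. Cross-Validation and the Proximal Bootstrap

### A. Notation

We observe $y_i=x_i'\beta_0+\varepsilon_i$ for $i=1,\dots,n$. The pairs $(x_i,\varepsilon_i)\in\mathbb R^d\times\mathbb R$ are independent draws from a fixed law. The sample is divided, independently of the data, into $K\ge2$ folds of size $m$. Limits are taken as $n=Km\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\rightsquigarrow$ for weak convergence. A bootstrap is *consistent* if the bounded Lipschitz distance between its conditional law and the sampling law tends to zero in probability.

### B. Cross-Validated Estimators

The loss $\rho:\mathbb R\to\mathbb R$ is convex and piecewise linear, with $\rho(e)\to\infty$ as $|e|\to\infty$. Its right derivative $\psi$ jumps by $\theta_a>0$ at each point $a$ of a finite set $\mathcal A$ of kinks. Put $L(\beta)=\sum_i\rho(y_i-x_i'\beta)$, and let $\ell_k$ be the same sum over fold $k$. For a convex penalty $r:\mathbb R^d\to[0,\infty)$, set

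$$Q_\lambda=L+\lambda\sqrt n\,r,\qquad \hat\beta(\lambda)\in\arg\min Q_\lambda,\qquad \hat\beta_k(\lambda)\in\arg\min\,(Q_\lambda-\ell_k).$$

Any measurable choice among minimizers is allowed. The cross-validation criterion is

$$CV(\lambda)=\sum_{k=1}^K\ell_k\big(\hat\beta_k(\lambda)\big).$$

The tuned estimator is $\hat\beta_n=\hat\beta(\hat\lambda)$, where $CV(\hat\lambda)\le\inf_{\lambda\ge0}CV(\lambda)+o_p(1)$. The unpenalized estimator $b$ is the minimizer of $L$ with smallest norm. Define

$$H=\sum_{a\in\mathcal A}\theta_aE[f(a|x)xx'],\qquad \Omega=E[\psi(\varepsilon)^2xx'],\qquad Z\sim N(0,H^{-1}\Omega H^{-1}),$$

where $f(\cdot|x)$ is the conditional density of $\varepsilon$.

Our bootstrap uses the rescaling of Li (2021) and chooses the penalty level again in every draw. Let $\bar\beta_n$ be $\sqrt n$-consistent, and let $\bar H_n,\bar\Omega_n$ be consistent positive definite estimates of $H,\Omega$. Take $\alpha_n\to0$ with $\sqrt n\alpha_n\to\infty$. Draw $Z^*\sim N(0,\bar H_n^{-1}\bar\Omega_n\bar H_n^{-1})$ and set

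$$\hat\beta_n^*=\mathcal S\big(\bar\beta_n+\alpha_nZ^*;\ r,\ \bar H_n,\ \alpha_n^2\bar\Omega_n\big).$$

A draw requires one $d$-dimensional proximal path and no refitting of folds.

### C. Assumptions and Results

The first assumption identifies $\beta_0$ and makes the population loss smooth.

**ASSUMPTION 1:** *$E[x\psi(\varepsilon)]=0$. The density $f(e|x)$ is bounded and Lipschitz in $e$, uniformly in $x$. For at least one $a\in\mathcal A$, $\inf_xf(a|x)>0$.*

The second ensures that almost all residuals move when $\beta$ moves. It holds for an intercept together with bounded covariates that have a bounded joint density.

**ASSUMPTION 2:** *The vector $x$ is bounded. There are $C<\infty$ and $\gamma\in(0,1]$ such that $P(|x'v|\le t)\le Ct^\gamma$ for all unit vectors $v$ and all $t>0$.*

Under these assumptions, $H$ and $\Omega$ are positive definite. Our main theorem concerns small folds.

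**THEOREM 1:** *Suppose Assumptions 1 and 2 hold and $m=o(\log^2n)$. Let $\beta_0$ and the convex penalty $r$ be nonrandom, and allow them to vary arbitrarily with $n$. Then*

$$\sqrt n(\hat\beta_n-b)\xrightarrow{p}0\qquad\text{and}\qquad\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow Z.$$

*The conclusions also hold in each of the following variants.*

*(i) The set of minimizers of $r$ has empty interior, and cross-validation searches over any larger class of penalties $\mathbb R^d\to\mathbb R\cup\{\infty\}$, convex or not, for which the fits exist with finite objective values.*

*(ii) The fold size is bounded, $r=\|\cdot\|_1$, and $\lambda$ is restricted to the grid $\{q^j:j\in\mathbb Z\}$ for a fixed $q>1$.*

*Remark 1:* Under Theorem 1, ordinary Wald intervals centered at $\hat\beta_n$ are asymptotically valid uniformly over $\beta_0$ and $r$. The nonuniformity described by Pötscher and Leeb (2009) disappears, together with any first-order benefit of regularization. With the $\ell_1$ penalty, the probability that some coefficient is set to zero vanishes, even if $\beta_0=0$. By (i), adding the true submodel to the list of candidates does not change this.

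The next theorem shows that the condition on $m$ is necessary.

**THEOREM 2:** *Suppose Assumptions 1 and 2 hold, $r=\|\cdot\|_1$, and $\beta_0=0$. If $\limsup m/\log^2n>0$, then $\sqrt n(\hat\beta_n-b)$ does not tend to zero in probability.*

Above the threshold, cross-validation behaves like (1). Let $\sigma$ be the directional derivative of $r$ at $\beta_0$.

**THEOREM 3:** *Suppose Assumptions 1 and 2 hold, $m/\log^2n\to\infty$, and $K\to\infty$. Fix $\beta_0$ and a polyhedral penalty $r$. Then $\mathcal J=\mathcal S(Z;\sigma,H,\Omega)$ is almost surely unique, and*

$$\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow\mathcal J.$$

*The conditional law of $(\hat\beta_n^*-\hat\beta_n)/\alpha_n$ converges weakly in probability to the same limit. If $r$ is not differentiable at $\beta_0$, then $P(\mathcal J\ne Z)>0$.*

With a deterministic level, convexity of the penalty suffices for a consistent bootstrap (Li 2021). The last theorem shows that it no longer suffices after tuning.

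**THEOREM 4:** *Let $d=1$, $x\equiv1$, $\rho=|\cdot|$, and $\varepsilon\sim N(0,1)$. Suppose $m/\log^2n\to\infty$ and $K\to\infty$. There is a fixed convex Lipschitz penalty $r$ for which no estimator of the law of $\sqrt n(\hat\beta_n-\beta_0)$ is consistent at every $\beta_0$.*

## III. Conclusion

For piecewise linear losses in fixed dimension, under Assumptions 1 and 2, cross-validation removes the first-order effect of every convex penalty if and only if the folds contain $o(\log^2n)$ observations. With many folds of larger order and a polyhedral penalty, a retuned proximal bootstrap is pointwise consistent. We have not derived the limit law when $m$ is of exact order $\log^2n$ or when $K$ is bounded, although Theorem 2 covers both cases.

# Appendix

## 1 Examples

**Quantile regression.** The check function $\rho_\tau$ has one kink, at zero, with jump one. Thus $H=E[f(0|x)xx']$.

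**Support vector regression.** For $\kappa>0$, the loss $(\rho_\tau-\kappa)^+$ has kinks at $\kappa/\tau$ and $-\kappa/(1-\tau)$, with jumps $\tau$ and $1-\tau$.

**Penalties.** Theorem 1 covers the ridge, lasso, group lasso, and nuclear norm penalties. Theorem 3 covers the lasso and its weighted, fused, and generalized versions. For the lasso, $df(\beta)=\operatorname{tr}(H_{SS}^{-1}\Omega_{SS})$, where $S$ is the support of $\beta$.

## 2 Preliminary Lemmas

Let $B_M$ be the ball of radius $M/\sqrt n$ about $\beta_0$, with $M$ fixed. Constants $c,C>0$ may depend on $\rho$, the law of $(x,\varepsilon)$, and $M$, but not on $r$ or $\beta_0$. We write "whp" for "with probability tending to one." Set

$$Z_n=\sqrt n(b-\beta_0),\qquad G_k=-\sum_{i\in\text{fold }k}x_i\psi(\varepsilon_i),$$

$$\nu(\beta,t)=\#\{i:\operatorname{dist}(y_i-x_i'\beta,\mathcal A)\le t\}.$$

"The net" means a $1/n$-net of the unit ball about $\beta_0$ with at most $(Cn)^d$ points.

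**LEMMA 1:** *Whp, for all $\beta,\tilde\beta\in B_M$, $g\in\partial L(\beta)$, and $\tilde g\in\partial L(\tilde\beta)$,*

$$|g-\tilde g-nH(\beta-\tilde\beta)|\le C\Big(\sqrt{n|\beta-\tilde\beta|\log n}+\log n\Big).\tag{2}$$

*Also, $Z_n=-H^{-1}\sum_kG_k/\sqrt n+o_p(1)\rightsquigarrow Z$, and*

$$\sup_{\beta\in B_M}\Big|L(\beta)-L(b)-\tfrac n2\|\beta-b\|_H^2\Big|=o_p(1).\tag{3}$$

*Let $p(\lambda)=prox_{H,\lambda r/\sqrt n}(b)$. Whp, for every $\lambda$ with $b,p(\lambda)\in B_{M-1}$, every minimizer of $Q_\lambda$ is within $Cn^{-3/4}\sqrt{\log n}$ of $p(\lambda)$.*

*Proof.* At two net points, $g-\tilde g$ is a sum of independent bounded vectors. Each vanishes unless its residual crosses a kink, so its variance is at most $C|\beta-\tilde\beta|$. Bernstein's inequality and a union bound control the centered sums by the right side of (2).

A subgradient at any other point differs from the gradient at the nearest net point $\beta^\flat$ by at most $C\nu(\beta^\flat,C/n)$. Whp this is at most $C\log n$ throughout the net. The population Hessian is $H+O(|\beta-\beta_0|)$, so replacing it by $H$ costs $O(1)$ on $B_M$. This proves (2).

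Taking $\tilde\beta=\beta_0$ in (2) and using convexity gives the expansion of $Z_n$. When $b\in B_M$, taking $\tilde\beta=b$ and $\tilde g=0$ shows that $L-\frac n2\|\cdot-b\|_H^2$ is Lipschitz on $B_M$ with constant $Cn^{1/4}\sqrt{\log n}$. Since $M$ is arbitrary, (3) follows. For $\beta\in B_M$ we also get

$$Q_\lambda(\beta)-Q_\lambda(p(\lambda))\ge\tfrac n2\|\beta-p(\lambda)\|_H^2-Cn^{1/4}\sqrt{\log n}\,|\beta-p(\lambda)|.$$

The right side is positive on a sphere of the stated radius. Convexity places all minimizers inside it. ∎

Let $\nu_k$ count the observations in fold $k$ with $\operatorname{dist}(\varepsilon_i,\mathcal A)\le M\sup|x|/\sqrt n$. On $B_M$, every subgradient of $\ell_k$ is within $C\nu_k$ of $G_k$, with $C$ independent of $M$. Thus $\ell_k$ is Lipschitz there with constant $\Gamma_k=|G_k|+C\nu_k$. Since $E\nu_k\le Cm/\sqrt n\le C\sqrt m$, Hoeffding's inequality gives

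$$P(\Gamma_k>t\sqrt m)\le Ce^{-ct^2}.\tag{4}$$

If $K\to\infty$, it follows that $\max_k\Gamma_k=O_p(\sqrt{m\log K})=o_p(\sqrt n)$.

**LEMMA 2:** *Let $Q=L+R$, where $R$ is any penalty. Let $\beta$ minimize $Q$, and let $\beta_k$ minimize $Q-\ell_k$. For every $v$,*

$$\ell_k(\beta_k)\ge\ell_k(\beta+v)-\{Q(\beta+v)-Q(\beta)\}.\tag{5}$$

*In particular, the cross-validation criterion is at least the training loss $L(\beta)$. If $K\to\infty$, then whp, for all $k$ and all finite convex $R$ with $\beta\in B_{M-1}$,*

$$|\beta_k-\beta|\le C(\Gamma_k+\log n)/n.\tag{6}$$

*Proof.* Combine $(Q-\ell_k)(\beta_k)\le(Q-\ell_k)(\beta+v)$ with $Q(\beta_k)\ge Q(\beta)$ to get (5). Taking $v=0$ and summing gives the second claim.

For (6), choose $g\in\partial L(\beta)$ with $-g\in\partial R(\beta)$. Integrating (2) along a segment in $B_M$ gives

$$Q(\beta+v)-Q(\beta)\ge L(\beta+v)-L(\beta)-g'v\ge cn|v|^2-C|v|\log n.$$

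This exceeds $\Gamma_k|v|$ on a sphere of radius $C(\Gamma_k+\log n)/n$. Whp all these spheres lie in $B_M$. Convexity of $Q-\ell_k$ gives (6). ∎

The next lemma says that knowing finitely many fits leaves the responses independent.

**LEMMA 3:** *Let $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_J\ge0$ be measurable functions of $b$. Let $b_j$ be the minimizer of $Q_{\lambda_j}$ with smallest norm. Fix a finite set $\mathcal A^+\supset\mathcal A$. Let $I_i$ be the set of numbers $y$ such that*

$$\operatorname{sign}(y-x_i'b_j-a)=\operatorname{sign}(y_i-x_i'b_j-a)\quad\text{for all }0\le j\le J,\ a\in\mathcal A^+.$$

*Each $I_i$ is a point or an open interval. Conditionally on the regressors and on $\mathcal T=(b_0,\dots,b_J,I_1,\dots,I_n)$, the responses are independent. If $I_i$ is an interval, the conditional law of $y_i$ is its law given $x_i$, restricted to $I_i$ and normalized.*

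*Proof.* Fix the regressors. Replace the response vector by any point of $\prod_iI_i$. Near each $b_j$, this changes $L$ only by an additive constant. For a convex function, being the minimizer of smallest norm is a local property. Hence $b_0=b$ is unchanged, and then so are all $\lambda_j$, $b_j$, and $I_i$. Thus $\mathcal T$ is constant on $\prod_iI_i$.

Fix $S\subset\{1,\dots,n\}$ and a box $W\subset\mathbb R^S$ with rational endpoints. Consider the event that $I_i$ is an interval exactly for $i\in S$, and that $y_S\in W\subset\prod_{i\in S}I_i$. By the invariance just proved, this event is the product of $W$ and a set of values of $y_{S^c}$. On it, $\mathcal T$ depends only on $y_{S^c}$. Given this event and $\mathcal T$, the vector $y_S$ therefore has its product law restricted to $W$.

There are countably many pairs $(S,W)$, and every open box is an increasing union of rational boxes. The claim follows. ∎

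## 3 Proof of Theorem 1

Here $K\to\infty$. Since $M$ can be arbitrarily large, we work on the event $b\in B_{M-2}$. It is enough to find a level $\lambda$ with

$$CV(\lambda)\le L(b)+o_p(1).\tag{7}$$

Indeed, Lemma 2 then gives $L(\hat\beta_n)\le L(b)+o_p(1)$. By (3) and convexity, $\sqrt n(\hat\beta_n-b)\xrightarrow{p}0$.

**Step 1: Many separated fits near $b$.** Put $J=\lfloor n^{\gamma/12}\rfloor$ and $t_j=jn^{-2/3}$, so that $t_J\le n^{-7/12}$. The function $\lambda\mapsto\|p(\lambda)-b\|_H$ is continuous and vanishes at zero.

If it never exceeds $t_J$, Lemma 1 places every $\hat\beta(\lambda)$ within $o(n^{-1/2})$ of $b$, and the conclusion is immediate. In that case set all $\lambda_j=0$.

Otherwise, let $\lambda_j$ be the smallest level with $\|p(\lambda_j)-b\|_H=t_j$. These levels are functions of $b$. Define $b_0,\dots,b_J$ as in Lemma 3. By Lemma 1, whp

$$|b_j-b_{j'}|\ge cn^{-2/3}\quad(j\ne j'),\qquad \max_j|b_j-b|\le Cn^{-7/12}.\tag{8}$$

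In particular, $\max_jL(b_j)\le L(b)+o_p(1)$.

**Step 2: Disjoint sets of observations for the different fits.** Fix a kink $a$ with $\inf_xf(a|x)>0$. The support of $x$ contains a basis of $\mathbb R^d$. Take small disjoint balls $U_1,\dots,U_d$ around its elements. There is then $c_0>0$ such that, for every $v$, some $l$ and some sign $\varsigma\in\{-1,1\}$ satisfy

$$\varsigma\,x'v\ge c_0|v|\quad\text{for all }x\in U_l.\tag{9}$$

Let $\Delta=n^{-5/6}$. Whp, the following bounds hold for all $l,\varsigma$ and all $\beta,\tilde\beta\in B_M$ separated as in (8):

$$\#\{i:x_i\in U_l,\ 0<\varsigma(y_i-x_i'\beta-a)<\Delta\}\ge cn^{1/6},$$

$$\#\{i:|y_i-x_i'\beta-a|<\Delta,\ |x_i'(\beta-\tilde\beta)|\le2\Delta\}\le C\big(n^{(1-\gamma)/6}+\log n\big).$$

To see this, note that one observation falls in the first set with probability at least $c\Delta$. By Assumption 2, it falls in the second with probability at most $C\Delta(\Delta n^{2/3})^\gamma$. Apply Chernoff's bounds on the net, after shrinking or enlarging the windows by $C/n$.

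For $j\ge1$, call observation $i$ *eligible* for $(j,l,\varsigma)$ if

$$x_i\in U_l,\qquad 0<\varsigma(y_i-x_i'b_j-a)<\Delta,\qquad |x_i'(b_j-b_{j'})|>2\Delta\ \text{ for all }j'\ne j.$$

We have $J(n^{(1-\gamma)/6}+\log n)=o(n^{1/6})$. So whp every triple has at least $cn^{1/6}$ eligible observations. No observation is eligible for two triples.

Apply Lemma 3 with $\mathcal A^+=\mathcal A\cup\{a-\Delta,a+\Delta\}$. Eligibility is determined by the regressors and $\mathcal T$. For an eligible observation and large $n$, $I_i$ is exactly its window of length $\Delta$. The density of $y_i$ given $x_i$ is bounded above and away from zero on that window.

**Step 3: Some fit has a cluster.** Set

$$A=\Big(\frac{\log n}{\sqrt m}\Big)^{1/2}\to\infty,\qquad N=\lceil A\sqrt m\rceil,\qquad w=\frac{\sqrt m}{An}<\Delta.$$

Say that $b_j$ *has a cluster* if, for every $(l,\varsigma)$, at least $N$ observations eligible for $(j,l,\varsigma)$ satisfy $|y_i-x_i'b_j-a|<w$.

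Condition on the regressors and $\mathcal T$. Eligible observations satisfy this last inequality independently, each with probability at least $cw/\Delta$. Divide each eligible set into $N$ groups of size at least $cn^{1/6}/N$. A group contains a success with probability at least $cnw/N\ge c/A^2$. Thus $b_j$ has a cluster with probability at least

$$(c/A^2)^{2dN}\ge\exp\Big(-C\,\frac{\log A}{A}\log n\Big)=n^{-o(1)}.\tag{10}$$

These events are conditionally independent over $j$. Since $J$ grows like a power of $n$, whp some $b_j$ has a cluster.

**Step 4: At a cluster, cross-validation reports the training loss.** Let $b_j$ have a cluster, and write $e_i=y_i-x_i'b_j$. By optimality, there are $\psi_i\in\partial\rho(e_i)$ with $\sum_i\psi_ix_i\in\lambda_j\sqrt n\,\partial r(b_j)$. Hence

$$Q_{\lambda_j}(b_j+v)-Q_{\lambda_j}(b_j)\ge\sum_i\{\rho(e_i-x_i'v)-\rho(e_i)+\psi_ix_i'v\}.$$

Every summand is nonnegative. Choose $(l,\varsigma)$ as in (9). The corresponding $N$ residuals start within $w$ of the kink and move in its direction by at least $c_0|v|$. Therefore

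$$Q_{\lambda_j}(b_j+v)-Q_{\lambda_j}(b_j)\ge\theta_aN(c_0|v|-w).$$

If $\Gamma_k\le\theta_ac_0N/2$, this exceeds $\Gamma_k|v|$ when $|v|=3w/c_0$. Convexity then gives $|\hat\beta_k(\lambda_j)-b_j|\le3w/c_0$. Using (6) for the other folds, we obtain

$$CV(\lambda_j)-L(b_j)\le Cw\sum_k\Gamma_k+\frac Cn\sum_k\Gamma_k(\Gamma_k+\log n)\mathbf 1\{\Gamma_k>cN\}.\tag{11}$$

The right side does not depend on $j$. By (4), $Km=n$, and $\log n=A^2\sqrt m$, its expectation is at most

$$C/A+C(1+A^2)e^{-cA^2}\to0.$$

This proves (7).

**Variant (i).** If $\|p(\lambda)-b\|_H\le t_J$ for all $\lambda$, any limit point of $p(\lambda)$ as $\lambda\to\infty$ minimizes $r$. The minimizers of $r$ lie in a nonrandom hyperplane. The probability that $b$ is within $o(n^{-1/2})$ of that hyperplane tends to zero, because $Z$ is nondegenerate. So (7) holds for a multiple of $r$. The lower bound in Lemma 2 holds for every penalty, and the argument following (7) applies to the selected fit.

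**Variant (ii).** Take as $\lambda_j$ the grid points in $[n^{-1/6},n^{-1/12}]$. Their number $J$ is of order $\log n$. Whp, $p(\lambda)=b-\lambda H^{-1}\operatorname{sign}(b)/\sqrt n$ throughout this range, so (8) holds. Let $A\to\infty$ so slowly that $J(c/A^2)^{2dN}\to\infty$. Steps 2 and 3 again give a cluster. Since $\Gamma_k\le Cm$ is bounded, the last sum in (11) is eventually zero, and (7) follows. ∎

## 4 Proof of Theorem 2

Pass to a subsequence on which $\sqrt m\ge c\log n$ and $K$ either is constant or diverges. By the central limit theorem, there is $c_1>0$ with $E|G_k|\ge2c_1\sqrt m$ for large $n$. Fix small $\eta,\delta>0$. In this proof, constants do not depend on $\eta$ or $\delta$.

Let $\mathcal E_n$ be the event that $\sum_k|G_k|\ge c_1K\sqrt m$ and every coordinate of $Z_n$ lies in $[3\delta,4\delta]$. Its probability is bounded away from zero. If $K\to\infty$, this follows from the law of large numbers and Lemma 1. If $K$ is constant, it follows from the nondegenerate joint normal limit of the $K\ge2$ fold scores.

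Work on $\mathcal E_n$, and consider any fit $\beta=\hat\beta(\lambda)$ with $|\beta-b|\le\delta/\sqrt n$. Put $t=\delta\sqrt m/n$. The ball of radius $t$ about $\beta$ lies in the positive orthant, where $r$ is linear. It also lies in $B_M$ with $M=(4\sqrt d+2)\delta$. For this $M$, whp

$$\sum_k\nu_k\le C\delta\sqrt n\le C\delta K\sqrt m.$$

Since $0\in\partial Q_\lambda(\beta)$, and only observations near a kink can change the gradient on this ball,

$$Q_\lambda(\beta+v)-Q_\lambda(\beta)\le Ct\,\nu(\beta,Ct)\qquad(|v|\le t).$$

At a net point, $\nu(\cdot,Ct)$ is binomial with mean at most $C\delta\sqrt m$. It exceeds $\eta\sqrt m$ with probability at most $(C\delta/\eta)^{\eta\sqrt m}$. Because $\sqrt m\ge c\log n$, a union bound applies if $\delta$ is small enough given $\eta$. Since $t\ge1/n$ eventually, whp $\nu(\beta,Ct)\le\eta\sqrt m$ throughout $B_M$.

Apply (5) with $v$ of length $t$ in the direction of $G_k$, and sum over $k$. Using $tK\sqrt m=\delta$, we get

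$$CV(\lambda)\ge L(\beta)+t\sum_k\big(|G_k|-C\nu_k-C\eta\sqrt m\big)\ge L(b)+\delta(c_1-C\delta-C\eta).$$

For very large $\lambda$, all fits equal zero. By (3), the criterion is then $L(0)\le L(b)+C\delta^2+o_p(1)$. Choose $\eta$ and then $\delta$ small. The two bounds differ by a positive constant, so $\sqrt n|\hat\beta_n-b|>\delta$ on $\mathcal E_n$, apart from an event of vanishing probability. ∎

## 5 Proof of Theorem 3

Near zero, $r(\beta_0+u)=r(\beta_0)+\sigma(u)$, and $\sigma$ is the support function of the polytope $\partial r(\beta_0)$. Write $u(z,\lambda)=prox_{H,\lambda\sigma}(z)$, and let $S_z(u)$ be criterion (1) for $\sigma$.

**Step 1: The limit problem.** For a face $F$ of $\partial r(\beta_0)$, let $\mathcal N_F$ be its normal cone. Then $\partial\sigma(u)=F$ exactly when $u$ lies in the relative interior $\operatorname{ri}\mathcal N_F$. In that case $T(u)=\operatorname{span}\mathcal N_F$. For $\lambda>0$, the optimality condition shows that $u(z,\lambda)\in\operatorname{ri}\mathcal N_F$ exactly when

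$$z/\lambda\in\mathcal R_F:=\operatorname{ri}\mathcal N_F+H^{-1}F.$$

The two summands are parallel to complementary subspaces. So $\mathcal R_F$ is convex, with nonempty interior $\operatorname{ri}\mathcal N_F+H^{-1}\operatorname{ri}F$. Call $\lambda>0$ *regular* if $z/\lambda$ is interior to some $\mathcal R_F$. Almost every $z$ has the following two properties.

(a) *The minimum of $S_z$ over the path equals its infimum over regular levels.* The points $z$ whose open ray meets $\mathcal R_F$ but misses its interior lie on the boundary of a convex cone, which is a null set. For other $z$, every point of the ray in $\mathcal R_F$ is a limit of interior points on the ray, and $df$ is constant on $\operatorname{ri}\mathcal N_F$. The level zero is handled by letting $\lambda\downarrow0$, since $\sigma$ is linear near almost every $z$.

(b) *The minimizer is unique.* Two points of the path at the same positive $H$-distance from $z$ have equal values of $\sigma$, by their optimality inequalities. They therefore coincide. So distinct minimizers have distinct values of $df$.

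Replacing $z$ by $tz$ multiplies the path by $t$ and leaves $df$ unchanged. For each of the finitely many values of $df$ on the path, the best criterion value is affine in $t^2$, with that value as intercept. Ties thus occur for finitely many $t$ on each ray. Integration in polar coordinates proves (b).

**Step 2: An expansion valid for every convex $r$.** Consider any $\lambda$ with $\beta=\hat\beta(\lambda)\in B_{M-1}$, and put $v_k=\hat\beta_k(\lambda)-\beta$. The optimality conditions are

$$g+\lambda\sqrt n\,s=0,\qquad g_k-h_k+\lambda\sqrt n\,s_k=0.$$

Here $g,s$ are subgradients of $L,r$ at $\beta$, and $g_k,h_k,s_k$ are subgradients of $L,\ell_k,r$ at $\beta+v_k$. Subtracting and applying (2) gives

$$\xi_k:=nHv_k+\lambda\sqrt n(s_k-s)=G_k+\eta_k,\tag{12}$$

where $|\eta_k|\le C(\nu_k+\sqrt{n|v_k|\log n}+\log n)$.

The following bounds are uniform over these $\lambda$. By (4) and (6), $\sum_k|v_k|^2=O_p(1/n)$ and $\max_k|v_k|=o_p(n^{-1/2})$. Also, $E\sum_k\nu_k^2\le C(\sqrt n+m)=o(n)$. Hence

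$$\sum_k|\eta_k|^2=o_p(n)+O_p\big(K\sqrt m\log n+K\log^2n\big)=o_p(n),$$

where we used $m/\log^2n\to\infty$. The matrix $\sum_kG_kG_k'/n$ has mean $\Omega$, and its entries have variance $O(1/K)$. Finally, $\ell_k(\beta+v_k)-\ell_k(\beta)=G_k'v_k+O(\nu_k|v_k|)$. The Cauchy–Schwarz inequality now yields

$$CV(\lambda)-L(\beta)=\sum_k\xi_k'v_k+o_p(1),\qquad \frac1n\sum_k\xi_k\xi_k'=\Omega+o_p(1).\tag{13}$$

**Step 3: Convergence of the tuned estimator.** By the almost sure representation theorem, we may assume that $Z_n\to z$, where $z$ satisfies (a) and (b). We may also assume that the optimization error of $\hat\lambda$ and the remainders above vanish, and that the whp events eventually hold, for every integer $M$. Write $\hat u(\lambda)=\sqrt n(\hat\beta(\lambda)-\beta_0)$.

*Lower bound.* Suppose $\hat u(\lambda_n)\to u$ along a subsequence. By optimality, $\hat u(\lambda_n)=u(z_n,\lambda_n)$ with $z_n=\hat u(\lambda_n)-H^{-1}g/\sqrt n$. By (2), $z_n\to z$. The proximal map is nonexpansive and the path is closed, so $u$ lies on the path from $z$.

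Let $F=\partial\sigma(u)$ and $\Pi=\Pi(u)$. For large $n$, the vector $s$ and all the $s_k$ lie in $F$. Thus $\Pi(s_k-s)=0$, and (12) gives $\Pi\xi_k=n\Pi Hv_k$. The matrix $\Pi H$ is the $H$-orthogonal projection on $T(u)$, and $(s_k-s)'v_k\ge0$ by convexity. Therefore

$$\xi_k'v_k\ge n\|v_k\|_H^2\ge n\|\Pi Hv_k\|_H^2=\xi_k'\Pi\xi_k/n.\tag{14}$$

By (3) and (13), $\liminf\{CV(\lambda_n)-L(b)\}\ge S_z(u)$.

*Upper bound.* Fix a regular $\lambda$, and let $u=u(z,\lambda)$ and $F=\partial\sigma(u)$. By Lemma 1, $\hat u(\lambda)\to u$ and $s\to H(z-u)/\lambda\in\operatorname{ri}F$. By (12), $\max_k|s_k-s|\to0$.

For large $n$, the subdifferential of $r$ at each of the $K+1$ fits is a face of $F$ that meets $\operatorname{ri}F$. It therefore equals $F$. So every $v_k$ lies in $T(u)$, and equality holds throughout (14). Hence $CV(\lambda)-L(b)\to S_z(u)$.

By (a), $\limsup\{CV(\hat\lambda)-L(b)\}$ is at most the minimum of $S_z$ on the path. Lemma 2, (3), and convexity then show that $\hat u(\hat\lambda)$ is bounded. By the lower bound and (b), its only limit point is $\mathcal S(z;\sigma,H,\Omega)$. This proves the limit law.

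**Step 4: The bootstrap.** Let $r_n(u)=\{r(\beta_0+\alpha_nu)-r(\beta_0)\}/\alpha_n$. It agrees with $\sigma$ on a ball of radius tending to infinity. A change of variables gives

$$\frac{\hat\beta_n^*-\beta_0}{\alpha_n}=\mathcal S\Big(Z^*+\frac{\bar\beta_n-\beta_0}{\alpha_n};\ r_n,\bar H_n,\bar\Omega_n\Big).$$

Take deterministic $(z_n,H_n,\Omega_n)\to(z,H,\Omega)$, with $z$ satisfying (a) and (b). Let $u_n=\mathcal S(z_n;r_n,H_n,\Omega_n)$. Comparison with level zero shows that $u_n$ is bounded. For large $n$, optimality places $u_n$ on the $(H,\sigma)$ path from $u_n+H^{-1}H_n(z_n-u_n)$, a point that tends to $z$. Hence every limit point of $u_n$ lies on the path from $z$.

Lower semicontinuity of $df$ gives the lower bound of Step 3. At a regular level the face is locally constant, which gives the upper bound. Thus $u_n\to\mathcal S(z;\sigma,H,\Omega)$. Both $\bar\beta_n-\beta_0$ and $\hat\beta_n-\beta_0$ are $o_p(\alpha_n)$, so the extended continuous mapping theorem proves consistency.

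Finally, suppose $F=\partial r(\beta_0)$ is not a singleton. Take $z$ in $\lambda$ times a bounded open subset of $\mathcal R_F$. Then $\|u(z,\lambda)-z\|_H=O(\lambda)$, while $df(u(z,\lambda))$ is a constant smaller than $\operatorname{tr}(\Omega H^{-1})$. For small $\lambda$ and almost every such $z$, this point has a smaller criterion than $z$ itself. So $P(\mathcal J\ne Z)>0$. ∎

## 6 Proof of Theorem 4

**Construction.** Set $n_0=1$. For $l\ge1$, put $\delta_l=4^{-l}/n_{l-1}$. Choose a sample size $n_l\ge4l^2n_{l-1}$ at which $\delta_l^2K/\log K\ge l$. For $\omega\in\{0,1\}^{\mathbb N}$, define

$$\beta(\omega)=\sum_{l\ge1}\omega_ln_l^{-1/2},\qquad p_l(\omega)=\sum_{j<l}\omega_jn_j^{-1/2}.$$

Let $\mathcal P_l$ be the set of the $2^{l-1}$ values of $p_l$, and take

$$r(\beta)=|\beta+1|+\sum_{l\ge1}\delta_l\sum_{p\in\mathcal P_l}(\beta-p)^+.$$

This function is convex and Lipschitz, with slopes in $[1,2]$ on $(-1,\infty)$.

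Let $n=n_l$, $\beta_0=\beta(\omega)$, and $p=p_l(\omega)$. Then $\sqrt n(\beta_0-p)=\omega_l+o(1)$. The slope of $r$ jumps by at least $\delta_l$ at $p$. For large $l$, it varies by at most $1/n$ on each side of $p$ within $B_M$. All approximations below are uniform in $\omega$.

**The tuned estimator.** Put $z=\sqrt n(b-p)$. By Lemma 2 and (3), we need only consider fits with bounded $u=\sqrt n(\hat\beta(\lambda)-p)$. Since the slopes are at least one, optimality and (2) show that such fits have bounded $\lambda$ and $u\le z+o_p(1)$.

If $u$ stays away from zero, then $|s_k-s|\le1/n$ in (12). By (3) and (13),

$$CV(\lambda)-L(b)=\tfrac12H(u-z)^2+\Omega/H+o_p(1).$$

If $u\to0$, Lemma 2 gives the lower bound $\frac12Hz^2+o_p(1)$.

For $z$ positive and bounded away from zero, this bound is attained. Take $g\in\partial L(p)$, let $\bar s$ be the midpoint of $\partial r(p)$, and set $\lambda\sqrt n=-g/\bar s$. Then $\lambda$ is bounded away from zero, and

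$$Q_\lambda(p+v)-Q_\lambda(p)\ge\lambda\sqrt n\,\delta_l|v|/2.$$

Our choice of $n_l$ makes $\sqrt n\,\delta_l$ of larger order than $\max_k\Gamma_k=O_p(\sqrt{m\log K})$. So whp all $K+1$ fits equal $p$, and $CV(\lambda)=L(p)$.

It follows that $\sqrt n(\hat\beta_n-p)=\phi(z)+o_p(1)$, where $\phi(z)=0$ for $0<z<\sqrt{2\Omega}/H$ and $\phi(z)=z$ otherwise. The law of $\sqrt n(\hat\beta_n-\beta_0)$ is therefore within $o(1)$ of the law of $\phi(Z+\omega_l)-\omega_l$. This law has its only atom at $-\omega_l$. The two possible laws are thus at a positive bounded Lipschitz distance $D$.

**The lower bound.** Draw the digits of $\omega$ as independent fair coins. Flipping $\omega_l$ shifts $\beta_0$ by $n_l^{-1/2}$. At sample size $n_l$, the resulting two normal samples are at total variation distance $2\Phi(1/2)-1<1$, where $\Phi$ is the standard normal distribution function.

Hence, averaged over $\omega$, any estimator of the sampling law errs by at least $D/3$ with probability at least some $c>0$, for all large $l$. By the reverse Fatou lemma, there is one $\omega$ for which the upper limit of this error probability is positive. The estimator is inconsistent at $\beta(\omega)$. ∎
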